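# How Often Can Multiplicative Bias Correction Be Iterated? Sharp Thresholds for Gamma Kernel Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how many times the multiplicative bias correction ("MBC") of Jones, Linton and Nielsen can be applied to the Gamma kernel density estimator. Let $n$ be the sample size, $b$ the smoothing parameter and $N=nb^{1/2}$. Away from the origin, the worst-case growth of the estimate per iteration is exactly $\Lambda=(27/16)^{1/4}$. Suppose that the density is smooth and positive on $[0,\infty)$ with a regular tail, and that $b=n^{-\theta+o(1)}$ with $0<\theta<1$. Then the mean integrated squared error ("MISE") switches from vanishing to diverging at $\{1+o(1)\}\log N/\log\Lambda$ iterations. The integrated absolute error has its own sharp threshold, which is lower for Pareto tails. After $s=O(\log n)$ iterations, and under conditions that make the smoothing bias negligible, the MISE is an explicit variance term plus $n^{o(1)}\Lambda^{2s}N^{-2}$. As a consequence, a nonnegative, data-driven estimator attains the rate $n^{-4q/(4q+1)+o(1)}$ at every such density with $2q$ derivatives, without knowledge of $q$.

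**Keywords:** Asymmetric kernel; boosting; maximum principle; phase transition; sparse tail.

**JEL Classification Codes:** C13; C14. **MSC Codes:** 62G07; 62G20.

## 1 Introduction

The purpose of this paper is to find out how far multiplicative bias correction can be pushed when a density is estimated from positive data.

Let $X_1,\dots,X_n$ be independent with density $f$ on $[0,\infty)$. For incomes, insurance losses and durations, an estimator must cope with both a boundary at zero and a thinly populated tail. Chen (2000) addresses both with the Gamma kernel estimator

$$\hat f(x)=\frac1n\sum_{i=1}^nK_b(x,X_i),\qquad K_b(x,u)=\frac{u^{x/b}e^{-u/b}}{b^{x/b+1}\Gamma(x/b+1)}.\tag{1}$$

Hirukawa and Sakudo (2012, "HS") apply the correction of Jones, Linton and Nielsen (1995, "JLN") to (1). This lowers the bias from $O(b)$ to $O(b^2)$ and keeps the estimate nonnegative. In their Section 2.3, HS state without proof that $s$ iterations give bias $O(b^{s+1})$ with the same leading variance, so that the global rate can approach the parametric one. Taken at face value, this leaves no asymptotic reason to stop iterating.

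We show that nearly parametric rates are indeed attainable, but that the iteration must stop at a sharply defined point. Where observations are plentiful, it behaves like a stable linear smoother. Where they are sparse, it builds spikes whose height grows geometrically. The fastest spikes grow between two isolated observations, by the factor

$$\Lambda=(27/16)^{1/4}\approx1.1398$$

per step, and no configuration away from the origin produces a larger growth rate. Under the assumptions of Section 2, the MISE therefore diverges after about $7.64\log(nb^{1/2})$ iterations, whatever the thickness of the tail.

Among related work, Igarashi and Kakizawa (2020a) correct the variance formula for one JLN step with asymmetric kernels, and Igarashi and Kakizawa (2020b) construct corrections of any fixed order. Ouimet (2026) proves that (1) itself cannot exploit smoothness beyond order two. Di Marzio and Taylor (2004) connect the JLN step with a boosting algorithm for densities. Additive iteration in regression is better understood (Bühlmann and Yu, 2003; Park, Lee and Ha, 2009), and it can diverge when the smoother has an unfavorable spectrum (Cornillon, Hengartner and Matzner-Løber, 2008). The divergence found here is nonlinear: we prove that the spectrum of the Gamma smoother lies in $[0,1]$. We know of no earlier risk analysis of the JLN density estimator with a growing number of iterations.

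Section 2 states and discusses the main results, Section 3 gives a data-driven estimator, and Section 4 concludes. The Appendix contains the proofs.

Throughout, $\varphi$ is the standard normal density and $N=nb^{1/2}$. The letters $c$ and $C$ denote positive constants that may change from line to line. We write $A\preceq B$ if $A\le(\log n)^CB$ for all large $n$.

## 2 Iterated MBC Using the Gamma Kernel

### 2.1 Definition of the Estimator

As in HS, set $\tilde f^{(0)}=\hat f$ and

$$\tilde f^{(s)}(x)=\tilde f^{(s-1)}(x)\,\frac1n\sum_{i=1}^n\frac{K_b(x,X_i)}{\tilde f^{(s-1)}(X_i)},\qquad s\ge1.\tag{2}$$

No trimming or ridging is used, and errors are integrated over all of $[0,\infty)$.

### 2.2 Asymptotic Properties

#### 2.2.1 Asymptotic Results

The first result is deterministic.

**Theorem 1.** *For each $\eta>0$ there is a constant $C_\eta$ such that, for every finite sample of positive numbers, every $b>0$ and every $s\ge0$,*

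$$\tilde f^{(s)}(x)\le C_\eta(\Lambda+\eta)^s\hat f(x)\qquad\text{for all }x\ge C_\eta b.$$

*No number smaller than $\Lambda$ has this property. The same conclusions hold, at all design points, for the Log-Normal kernel and for the Gaussian kernel on the real line.*

The other results need two assumptions. Put $\ell(x)=2+|\log f(x)|$.

**Assumption 1.** For an integer $q\ge1$, $f$ is positive and $2q$ times continuously differentiable on $[0,\infty)$, with

$$|(\log f)^{(k)}(x)|\le C\ell(x)^C(1+x)^{-k},\qquad1\le k\le2q.$$

For some $a>0$, the function $x^{1+a}f(x)$ is eventually nonincreasing.

**Assumption 2.** $b=n^{-\theta+o(1)}$ for some $\theta\in(0,1)$.

Assumption 1 holds with every $q$ for the exponential density. It also does so for the half-normal, half-logistic, Pareto and two mixture designs in Table 3 of HS. Define

$$\kappa_s=\frac1{2\pi}\int_{-\infty}^\infty\left\{1-\left(1-e^{-\omega^2/2}\right)^{s+1}\right\}^2d\omega.$$

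**Theorem 2.** *Let Assumptions 1 and 2 hold with $\theta>2/(4q+1)$. If $s=s_n$ satisfies $q-1\le s=O(\log n)$, then*

$$MISE\{\tilde f^{(s)}\}=\{1+o(1)\}\frac{\kappa_s}{N}\int_0^\infty\frac{f(x)}{\sqrt x}\,dx+n^{o(1)}\frac{\Lambda^{2s}}{N^2}.\tag{3}$$

Formula (3) is both an upper and a lower bound.

In the tail, $N\sqrt xf(x)$ is the expected number of observations per kernel standard deviation. Let $x_n(\lambda)$ be the largest solution of $N\sqrt xf(x)=\lambda$. Then $m_n=\Pr\{X_1>x_n(1)\}$ is the probability of the sparse region. Put

$$s_1=\frac{\log(1/m_n)}{\log\Lambda},\qquad s_2=\frac{\log N}{\log\Lambda}.$$

**Theorem 3.** *Let Assumptions 1 and 2 hold, and fix $\eta\in(0,1)$ and $j\in\{1,2\}$.*

*(i) If $s\le(1-\eta)s_j$, then $E\int|\tilde f^{(s)}-f|^j\to0$.*

*(ii) If $s\ge(1+\eta)s_j$, then $\int|\tilde f^{(s)}-f|^j\to\infty$ in probability.*

*(iii) The integrated absolute error of the renormalized estimator $\tilde f^{(s)}/\int\tilde f^{(s)}$ tends in probability to $0$ if $s\le(1-\eta)s_1$, and to $2$ if $(1+\eta)s_1\le s=O(\log n)$.*

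#### 2.2.2 Discussions

**Bias and Variance.** The constant $\kappa_0=1/(2\sqrt\pi)$ is that of Chen (2000), and $\kappa_1\approx1.44\kappa_0$ is the familiar constant of the twiced Gaussian kernel. The sequence increases strictly, with $\kappa_s\sim\pi^{-1}\sqrt{2\log s}$. Contrary to the statement in HS, the variance therefore grows with $s$, although slowly. The condition on $\theta$ in Theorem 2 makes the smoothing bias negligible.

**Global Property.** In the setting of Theorem 2 there are three regimes.

1. Below $s_2/2\approx3.82\log N$ iterations, the first term of (3) dominates.
2. Between $s_2/2$ and $s_2$, the MISE still vanishes, but the spikes cost a power of $n$.
3. Above $s_2$, the MISE diverges.

These boundaries do not depend on $f$. A thicker tail has more spikes, but each is lower and wider, and the effects cancel in squared error.

**Normalization.** The effects do not cancel in absolute error. For an exponential tail, $s_1\sim s_2$. For a Pareto tail $f(x)\sim cx^{-1-\alpha}$,

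$$m_n\asymp N^{-2\alpha/(2\alpha+1)},\qquad s_1\sim\frac{2\alpha}{2\alpha+1}s_2.$$

Between $s_1$ and $s_2$ the MISE tends to zero while the total mass tends to infinity. Renormalization then turns a consistent estimator into one with the largest possible $L^1$ error.

## 3 Choices of the Smoothing Parameter and the Number of Iterations

Under Assumption 2, $N\ge n^{1/2}$ for large $n$. Since $\Lambda^{2\log n}\le n^{0.27}$, the choice $s=\lceil\log n\rceil$ always lies in the first regime. It also eventually exceeds any fixed order of smoothness.

To choose $b$, we use convex aggregation in the manner of Rigollet and Tsybakov (2007). From the first half of the sample, compute $\tilde f^{(s)}$ with this $s$ and with $b=2^{-k}$, $1\le k\le\lceil\log_2n\rceil$. Let $\check f$ minimize

$$\int g^2-\frac2{n_2}\sum g(X_i)$$

over the convex hull of these estimates, where the sum runs over the $n_2$ remaining observations. Then $\check f\ge0$.

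**Corollary 1.** *Under Assumption 1, $MISE(\check f)\le n^{-4q/(4q+1)+o(1)}$. If Assumption 1 holds for every $q$, then $MISE(\check f)\le n^{-1+o(1)}$.*

## 4 Conclusion

For smooth positive densities with regular tails, iterated MBC delivers the nearly parametric rates that HS anticipated. It also breaks down after logarithmically many steps, and the constant $(27/16)^{1/4}$ locates the breakdown to first order. Theorems 2 and 3 do not cover other kernels, or densities that vanish or are unbounded at the origin. The factor $n^{o(1)}$ in (3) is not determined and may matter in small samples.

## A Appendix

### A.1 Preliminaries

Use the coordinates $y=2\sqrt{x/b}$ and $Y_i=2\sqrt{X_i/b}$, and regard functions of $x$ also as functions of $y$. The probability measure $K_b(x,u)\,du$ becomes $p(y,z)\,dz$, where

$$p(y,z)=\frac z2\,\frac{(z^2/4)^{y^2/4}e^{-z^2/4}}{\Gamma(y^2/4+1)}$$

does not depend on $b$. By Stirling's formula, $p(y,z)\asymp z(1+y)^{-1}e^{-\psi}$, where

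$$\frac{(y-z)^2}4\le\psi:=\frac{z^2-y^2}4-\frac{y^2}2\log\frac zy\le\frac{(z^2-y^2)^2}{4z^2}.$$

Both inequalities follow from $\log u\le u-1$. These bounds and a Taylor expansion of $\psi$ give

$$p(y,z)\le C(z\wedge1)e^{-(y-z)^2/5},\tag{A1}$$

$$p(y,z)\ge c(z\wedge1)\quad\text{if }|y-z|\le1,\ y\le2z,\tag{A2}$$

$$p(y,y+v)=\varphi(v)\exp[O\{(1+|v|^3)/y\}]\quad\text{if }y\ge1,\ |v|\le y/2.\tag{A3}$$

The function $p(y,z)$ is unimodal in $y$, by log-convexity of $\Gamma$. Both $p(y,z)$ and $p(y,z)/z$ are unimodal in $z$.

Let $\tilde f^{(-1)}\equiv\gamma$ be any positive constant, so that (2) holds also for $s=0$. Let $w_t$ be the measure that gives observation $Y_i$ the weight $2/\{nbY_i\tilde f^{(t-1)}(X_i)\}$. Then (2) reads

$$U_t(y)=\int p(y,z)\,w_t(dz),\qquad w_{t+1}=\frac{w_t}{U_t},\qquad\tilde f^{(s)}=\gamma\prod_{t=0}^sU_t.\tag{A4}$$

Keeping only the $i$th summand in (2) shows that

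$$\tilde f^{(s)}(X_i)\ge K_b(X_i,X_i)/n,\qquad s\ge0.\tag{A5}$$

Hence, for $t\ge1$, the weight of $Y_i$ is at most $1/p(Y_i,Y_i)$. By (A1) and (A2), this observation contributes at most $Ce^{-(y-Y_i)^2/5}$ to $U_t(y)$. In particular,

$$\tilde f^{(s)}\le(Cn)^s\hat f\le(Cn)^s\,C/b.\tag{A6}$$

Put $H=\log n$, and call a quantity *negligible* if it is $O(e^{-cH^2})$. Observations farther than $H$ from $y$ contribute negligibly to $U_t(y)$, uniformly in $t\ge1$. The same holds for $t=0$ if $\gamma b\ge n^{-C}$.

### A.2 Proof of Theorem 1

Two lemmata are needed. The first is a maximum principle of the type studied by Ugaheri (1950), with the best constant for $\varphi$. The second adapts the descent inequality for multiplicative updates (Lee and Seung, 2001). We localize the energy, as is done for extended gradient systems (Gallay and Slijepčević, 2001), so that the bound does not depend on $n$.

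**Lemma 1.** *If $w$ is a nonnegative Radon measure on $\mathbb R$ and $\varphi*w\le1$ on its support, then $\varphi*w\le\Lambda$ on $\mathbb R$. Moreover, $\Lambda=2\varphi(d_0/2)/\{\varphi(0)+\varphi(d_0)\}$ for $d_0=\sqrt{2\log3}$.*

**Lemma 2.** *Let $\mu_t$ be the restriction of $w_t$ to $[1,\infty)$. The following hold uniformly over samples and $t\ge1$.*

*(a) For an absolute constant $B\ge2$, $\mu_t$ gives mass at most $B$ to each unit interval, and $U_t\le B$ on $[1,\infty)$. Also, $U_t(y)-\varphi*\mu_t(y)\to0$ as $y\to\infty$.*

*(b) Let $L\ge1$, $\chi(y)=e^{-|y-y_0|/L}$ and $D_t=\int\chi^2(1-U_t)^2U_t^{-1}d\mu_t$. If $y_0$ exceeds a constant depending only on $L$, then*

$$\sum_{t=1}^sD_t\le C(L+s/L)\qquad\text{for all }s,$$

*where $C$ is absolute.*

#### A.2.1 Proof of Lemma 1

Take $y$ outside the support. If the support lies on one side of $y$, then $\varphi*w(y)\le1$ by monotonicity.

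Otherwise $y$ lies in a gap $(y-u,y+v)$ of length $\tau=u+v$, whose endpoints are in the support. Choose $A_1,A_2$ so that

$$\varphi(y-z)\le A_1\varphi(y-u-z)+A_2\varphi(y+v-z)\tag{A7}$$

is an equality at both endpoints. The solution is positive, because $\varphi(0)\varphi(u)>\varphi(\tau)\varphi(v)$, and likewise with $u$ and $v$ interchanged. The ratio of the right side of (A7) to the left side is a positive combination of exponentials in $z$, and so is convex. Therefore (A7) holds for all $z$ outside the gap. Integrating against $w$ gives

$$\varphi*w(y)\le A_1+A_2=F(u,v):=\frac{e^{-u^2/2}+e^{-v^2/2}}{1+e^{-\tau^2/2}}.$$

The function $F$ equals one on the axes and has upper limit at most one at infinity. Also, $F(d_0/2,d_0/2)=\frac32\,3^{-1/4}=\Lambda>1$. So $F$ is maximized at an interior stationary point, where

$$ue^{-u^2/2}=ve^{-v^2/2}=F\tau e^{-\tau^2/2}.$$

Substituting into the definition of $F$ gives $e^{\tau^2/2}=r+1+1/r$, where $r=v/u$. By symmetry assume $r\ge1$. If $r>1$, then $(v^2-u^2)/2=\log r$, and so

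$$e^{\tau^2/2}=r\exp\left(\frac{2\log r}{r-1}\right)\ge r+\frac{2r\log r}{r-1}\ge r+2,$$

a contradiction. Hence $u=v$ and $\tau=d_0$. ■

#### A.2.2 Proof of Lemma 2

**Part (a).** On a unit interval $I\subset[1,\infty)$, (A2) gives $U_{t-1}\ge c\,w_{t-1}(I)$. Hence $w_t(I)\le C$. The same argument gives $w_t([2^{-k-1},2^{-k}])\le C2^k$ for $k\ge0$.

For $z\le1\le y$, the formula for $p$ gives $p(y,z)\le Cz^{3/2}p(y,1)$. Summing over $k$, we see that $(0,1)$ contributes at most $Cp(y,1)$ to $U_t(y)$. The claims now follow from (A1) and (A3).

**Part (b).** Use the symmetric kernel $k(y,z)=\min\{p(y,z),p(z,y)\}$. As in part (a),

$$0\le U_t(y)-\int k(y,z)\,\mu_t(dz)\le\beta(y),\qquad y\ge1,$$

for a fixed bounded function $\beta$ that vanishes at infinity. Since $|\chi(z)/\chi(y)-1|\le L^{-1}|y-z|e^{|y-z|}$,

$$\left|\int k(y,z)\chi(z)\,\mu_t(dz)-\chi(y)U_t(y)\right|\le\chi(y)\{C/L+\beta(y)\}.\tag{A8}$$

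Define the energy

$$\mathcal E_t=\frac12\iint k(y,z)\chi(y)\chi(z)\,\mu_t(dy)\mu_t(dz)-\int\chi^2d\mu_t,$$

which satisfies $|\mathcal E_t|\le CL$. Write $\mu_{t+1}=(1+h)\mu_t$ with $h=1/U_t-1$, so that $D_t=\int\chi^2h^2U_t\,d\mu_t$.

The part of $\mathcal E_{t+1}-\mathcal E_t$ that is quadratic in $h$ is at most $D_t/2$. This follows from $2(\chi h)(y)(\chi h)(z)\le(\chi h)^2(y)+(\chi h)^2(z)$, the symmetry of $k$, and $\int k\,d\mu_t\le U_t$.

By (A8) and the Cauchy–Schwarz inequality, the part that is linear in $h$ is at most

$$-D_t+D_t^{1/2}\left\{\int\chi^2(C/L+\beta)^2d\mu_{t+1}\right\}^{1/2}.$$

For large $y_0$, part (a) bounds the integral in braces by $C/L$. Thus $\mathcal E_{t+1}-\mathcal E_t\le-D_t/4+C/L$. Summing over $t$ finishes the proof. ■

#### A.2.3 Proof of Theorem 1

**Upper Bound.** Given $\eta>0$, there is a $\delta_0>0$ such that, for all samples, $t\ge1$ and $L\ge1$,

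$$y_0\ge1/\delta_0\ \text{ and }\ D_t\le\delta_0\quad\Longrightarrow\quad U_t(y_0)\le\Lambda+\eta/2.$$

Suppose not, and take counterexamples with $y_0\to\infty$ and $D_t\to0$. By Lemma 2(a), along a subsequence the measures $\mu_t(y_0+\cdot)$ converge vaguely to some $w$, and $U_t(y_0+\cdot)\to\varphi*w$ locally uniformly. Since

$$\int e^{-2|y-y_0|}(1-U_t)^2d\mu_t\le BD_t\to0,$$

we have $\varphi*w=1$ on the support of $w$. But $\varphi*w(0)>\Lambda$, which contradicts Lemma 1.

By Lemma 2(b), at most $C(L+s/L)/\delta_0$ of the indices $1\le t\le s$ have $D_t>\delta_0$. For large $y_0$, therefore,

$$\prod_{t=1}^sU_t(y_0)\le(\Lambda+\eta/2)^sB^{C(L+s/L)/\delta_0}.$$

Taking $L$ large, depending only on $\eta$, gives the stated bound.

**Sharpness.** Take two observations at $y\pm d_0/2$, with combined weight $\sigma_t$. As $y\to\infty$, (A3) gives, uniformly in $t\ge0$,

$$U_t(y)=\sigma_t\{\varphi(d_0/2)+o(1)\},\qquad U_t(Y_1)+U_t(Y_2)=\sigma_t\{\varphi(0)+\varphi(d_0)+o(1)\}.\tag{A9}$$

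By the arithmetic–geometric mean inequality, $U_t(y)\ge\{\Lambda-o(1)\}\{U_t(Y_1)U_t(Y_2)\}^{1/2}$. Multiplying over $t$ and using (A5), we obtain

$$\tilde f^{(s)}(x)\ge\{\Lambda-o(1)\}^{s+1}\min_{i=1,2}K_b(X_i,X_i)/n\qquad\text{for all }s.\tag{A10}$$

So $\Lambda$ cannot be lowered.

**Other Kernels.** For the Log-Normal kernel take $y=b^{-1/2}\log x$, and for the Gaussian kernel divide $x$ by the bandwidth. In both cases (A4) holds on $\mathbb R$ with $p(y,z)=\varphi(y-z)$ and suitable positive weights. The argument applies with $\mu_t=w_t$, $\beta=0$ and no restriction on $y_0$. ■

### A.3 Proof of Theorem 2

Assumptions 1 and 2 are in force from now on. Fix $\epsilon\in(0,1-\theta)$, and put

$$x_\epsilon=x_n(n^\epsilon),\qquad x_*=x_n(H^{-2}).$$

The points $Y_i$ have intensity $\rho=nbyf/2=N\sqrt xf$.

Since $f(x)\le Cx^{-1-a}$, we have $x_*\le n^C$ and $f\ge n^{-C}$ on $[0,x_*]$. Hence $\ell\preceq1$ there, and

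$$(1+x)\left|\frac{d\log f}{dx}\right|\preceq1,\qquad\left|\frac{d\log f}{dy}\right|\preceq b^{1/2}\qquad\text{on }[0,x_*].\tag{A11}$$

In particular, the distance from $x_\epsilon$ to $x_*$ in the coordinate $y$ exceeds every power of $\log n$.

Write $\bar x=x_n(1)$. By (A11), $f\ge f(\bar x)/2$ on $[\bar x,(1+H^{-C})\bar x]$. Together with the tail condition, this gives

$$cm_n\le\bar xf(\bar x)=\bar x^{1/2}/N\preceq m_n.\tag{A12}$$

Also, $1/N\le\bar xf(\bar x)\le Cf(\bar x)^{a/(1+a)}\le CN^{-a/(1+a)}$. Thus $s_1$ and $s_2$ are both of exact order $\log n$.

Define the local noise level $\delta=\delta(x)$ by

$$\delta^{-2}=nb(1+y)f(x)=(nb+2N\sqrt x)f(x).$$

For large $n$, $n^\epsilon\le\delta^{-2}\le Cn$ on $[0,x_\epsilon]$. Finally, let $Pg(y)=\int p(y,z)g(z)\,dz$. Three lemmata are required.

**Lemma 3.** *On bounded Borel functions with the supremum norm, $\|(I-P)^t\|\le e^{o(t)}$. The same holds for convolution with $\varphi$ in place of $P$.*

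**Lemma 4.** *If $q-1\le s=O(\log n)$, then $\tilde f^{(s)}(x)/f(x)=1+Z(x)+R(x)$, where, uniformly on $[0,x_\epsilon]$,*

$$EZ^2\le n^{o(1)}\delta^2,\qquad ER^2\le n^{o(1)}b^{2q}+n^{-c}\delta^2.$$

*Uniformly on $[b^{1/2},x_\epsilon]$, we have $EZ^2=\{1+o(1)\}\kappa_s/\rho+O(n^{-1+o(1)})$.*

**Lemma 5.** *For $j=1,2$, let $T_j(s)=\int_{x_\epsilon}^\infty|\tilde f^{(s)}-f|^j$.*

*(a) If $s=O(\log n)$, then $ET_j(s)\le n^{j\epsilon+o(1)}\Lambda^{j(s-s_j)}$.*

*(b) With probability tending to one, $T_j(s)\succeq\{1-o(1)\}^s\Lambda^{j(s-s_j)}$ simultaneously for all $s\ge0$. The $o(1)$ term is deterministic and does not depend on $s$.*

#### A.3.1 Proof of Lemma 3

By Wiener's lemma, convolution with $\varphi$ has spectrum $[0,1]$ on $L^1(\mathbb R)$. We show that the spectrum of

$$Tg(z)=\int g(y)p(y,z)\,dy$$

on $L^1(0,\infty)$ also lies in $[0,1]$. The spectral radius formula and duality then prove the lemma. Essential suprema may be replaced by suprema because $Pg$ is continuous for bounded $g$.

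Suppose that the spectrum leaves $[0,1]$. Since $\mathbb C\setminus[0,1]$ is connected, the spectrum has a boundary point $\zeta\notin[0,1]$. Boundary points are approximate eigenvalues, so there are $g_m$ with $\|g_m\|_1=1$ and $\|(T-\zeta)g_m\|_1\to0$.

For each $A$, the operator $1_{[0,A]}T$ is compact, because $y\mapsto1_{[0,A]}p(y,\cdot)$ is continuous into $L^1$ and vanishes at infinity. As $\zeta\ne0$, a subsequence of $g_m$ converges locally in $L^1$ to some $g$ with $\|g\|_1\le1$ and $Tg=\zeta g$.

If $g=0$, the mass of $g_m$ escapes to infinity. Then (A1) and (A3) give $\|\varphi*g_m-\zeta g_m\|_{L^1(\mathbb R)}\to0$, contrary to Wiener's lemma. So $g\ne0$, and

$$F(\lambda)=\int_0^\infty e^{-\lambda y^2/4}g(y)\,dy$$

is analytic on $\operatorname{Re}\lambda>0$, bounded by one and not identically zero. The Laplace transform of the gamma law turns $Tg=\zeta g$ into

$$F\{\log(1+\lambda)\}=\zeta(1+\lambda)F(\lambda).\tag{A13}$$

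The map $\lambda\mapsto\log(1+\lambda)=\lambda\int_0^1(1+u\lambda)^{-1}du$ preserves the right half-plane. It strictly reduces the modulus of each nonzero point of the closed half-plane. Hence every orbit $(\lambda_k)$ tends to zero. Moreover, $1/\lambda_{k+1}-1/\lambda_k\to1/2$, so $k\lambda_k\to2$.

If $F$ had a zero, then by (A13) its whole orbit would consist of zeros. Since $\sum\operatorname{Re}\lambda_k/(1+|\lambda_k|^2)=\infty$, this would violate the Blaschke condition. Therefore $F=e^{-h}$ with $h$ analytic and $\operatorname{Re}h\ge0$. By (A13),

$$h\{\log(1+\lambda)\}=h(\lambda)-\log(1+\lambda)+\omega$$

for a constant $\omega$ with $e^{-\omega}=\zeta$. Along a positive real orbit, this gives $\lambda_kh(\lambda_k)\to2\omega$.

On the other hand, the Herglotz representation shows that $\lambda h(\lambda)$ has a real, nonnegative limit as $\lambda\downarrow0$. Thus $\omega\ge0$ and $\zeta\in(0,1]$, a contradiction. ■

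#### A.3.2 Proof of Lemma 4

Fix $x_0\le x_\epsilon$, with coordinate $y_0$ and noise level $\delta$. All bounds below are uniform in $x_0$ and $t$. For $0\le t\le s+1$, define the windows

$$J_t=\{y\ge0:|y-y_0|\le(s+1-t)H\}.$$

They have length $O(H^2)$ and lie in the region where (A11) holds.

Take $\gamma=f(x_0)$ and $r_t=f/\tilde f^{(t-1)}$. Let $\nu$ give weight $1/\rho(Y_i)$ to $Y_i$. Then $E\nu$ is Lebesgue measure, $w_t=r_t\nu$ and $r_{t+1}=r_t/U_t$. With $p^\circ(y,z)=p(y,z)1\{|y-z|\le H\}$, define

$$Qg(y)=\int p^\circ(y,z)g(z)\,dz,\qquad\Delta g(y)=\int p^\circ(y,z)g(z)\{\nu(dz)-dz\}.$$

Up to a negligible error, $U_t=Qr_t+\Delta r_t$. Since $\|P-Q\|$ is negligible and $2^s\le n^C$, Lemma 3 gives

$$\max_{t\le s}\|(I-Q)^t\|\le n^{o(1)}.\tag{A14}$$

Write $\|g\|_{BV}$ for the supremum norm plus the total variation.

**Bias.** We construct deterministic functions $\bar r_t$, with $\bar r_0=r_0$ and $\bar r_t=1$ for $t\ge q$, such that

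$$\|\bar r_t-1\|_{BV(J_0)}\preceq b^{1/2},\qquad\sup_{J_1}\left|\log\frac{\bar r_{t+1}\,Q\bar r_t}{\bar r_t}\right|\preceq b^q.\tag{A15}$$

Let $\mathcal S_m$ be the algebra of $C^{2m}$ functions of $x$ that satisfy $|g^{(k)}|\le C\ell^C(1+x)^{-k}$ for $0\le k\le2m$ and some $C$.

If $V$ has density $K_b(x,\cdot)$, then $V-x$ has mean $b$, and its $k$th cumulant is $(k-1)!\,b^{k-1}(x+b)$ for $k\ge2$. Hence

$$E(V-x)^k=\sum_{k/2\le i\le k}c_{k,i}b^ix^{k-i}.$$

The operator $A_ig=\sum_{k=i}^{2i}c_{k,i}x^{k-i}g^{(k)}/k!$ maps $\mathcal S_m$ into $\mathcal S_{m-i}$. Also, $A_0=I$, $A_i1=0$ for $i\ge1$, and $A_if/f\in\mathcal S_{q-i}$.

On $J_0$, both $1+x$ and $f$ vary by bounded factors. Taylor's theorem therefore gives, on $J_1$ and for $g\in\mathcal S_m$,

$$\Big|Qg-\sum_{i<m}b^iA_ig\Big|\preceq b^m,\qquad\Big|\frac{Qf}f-\sum_{i<q}b^i\frac{A_if}f\Big|\preceq b^q.\tag{A16}$$

Here truncation of the kernel changes the moments only negligibly.

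The formal sums $\sum_{i<q}b^ig_i$ with $g_i\in\mathcal S_{q-i}$ form a ring modulo $b^q$. Elements with $g_0=1$ are invertible, and $\mathcal A=\sum_{i<q}b^iA_i$ acts on the ring. In this ring, define

$$\bar r_1=(\mathcal Af/f)^{-1},\qquad\bar r_{t+1}=\bar r_t/\mathcal A\bar r_t\quad(t\ge1).$$

If $\bar r_t\equiv1$ modulo $b^t$, then $\mathcal A\bar r_t\equiv\bar r_t$ modulo $b^{t+1}$, and so $\bar r_{t+1}\equiv1$ modulo $b^{t+1}$. Hence $\bar r_t=1$ for $t\ge q$. Evaluating these finitely many sums at the actual $b$, we obtain (A15) from (A11) and (A16).

**Sampling Error.** Let $\pi(dz)=(z\wedge1)\,dz$ and $\hat\pi(dz)=(z\wedge1)\,\nu(dz)$. On $J_0$, each observation has $\hat\pi$-weight $\preceq\delta^2$.

Partition $J_0$ into intervals, called cells, with $\pi$-measure between $\delta^{4/3}$ and $2\delta^{4/3}$. Bernstein's inequality and a union bound give an event $\Omega$, with $\Pr(\Omega^c)\le e^{-H^3}$, on which

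$$|\hat\pi(I)-\pi(I)|\preceq\delta\,\pi(I)^{1/2}$$

for every union $I$ of consecutive cells.

Work on $\Omega$. Replacing a function $g$ by one of its values on each cell changes $\int g\,d(\hat\pi-\pi)$ by $\preceq\delta^{4/3}\|g\|_{BV}$. The integral of the resulting step function can be bounded either by summation by parts or cell by cell. By (A1) and unimodality, $p^\circ(y,z)/(z\wedge1)$ has uniformly bounded $BV$ norm in $z$. Thus, for every $g$ on $J_t$, random or not,

$$\sup_{J_{t+1}}|\Delta g|\preceq\min\left\{\delta\|g\|_{BV},\ \delta^{4/3}\|g\|_{BV}+\delta^{1/3}\|g\|_\infty\right\}.\tag{A17}$$

In particular, $\xi=\Delta1$ satisfies $|\xi|\preceq\delta$ on $J_1$.

**Linearization.** Put $v_t=\log(\bar r_t/r_t)$ and $e_t=\sup_{J_t}|v_t|$, so that $e_0=0$. Suppose that $t\le s$ and that $e_i\le(\delta+b^q)^{1/2}$ for all $i\le t$.

For $i<t$, the function $U_i=r_i/r_{i+1}$ is then bounded away from zero on $J_{i+1}$. By unimodality of $p(\cdot,z)$ and (A1), its variation there is at most $C\hat\pi(J_i)+1\preceq1$. Since $\log r_t=\log r_0-\sum_{i<t}\log U_i$, it follows that $\|r_t\|_{BV(J_t)}\preceq1$.

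Apply the first bound in (A17) to $\bar r_t-1$, and the second to $r_t-\bar r_t$. On $J_{t+1}$, this gives

$$|\Delta r_t-\xi|\preceq\delta b^{1/2}+\delta^{4/3}+\delta^{1/3}e_t.$$

Expanding $r_t=\bar r_te^{-v_t}$ also gives

$$|Qr_t-Q\bar r_t+Qv_t|\preceq e_t^2+b^{1/2}e_t.$$

By (A15), $v_{t+1}-v_t$ differs from $\log(U_t/Q\bar r_t)$ by $\preceq b^q$. Therefore, on $J_{t+1}$,

$$v_{t+1}=(I-Q)v_t+\xi+\varepsilon_t,\qquad|\varepsilon_t|\preceq b^q+n^{-c}(e_t+\delta).\tag{A18}$$

The operator $Q$ has range $H$, so (A18) can be unrolled within the windows. By (A14),

$$e_{t+1}\le n^{o(1)}\Big(\delta+b^q+n^{-c}\max_{i\le t}e_i\Big),$$

where the factor $n^{o(1)}$ does not depend on $t$. Induction gives $e_t\le n^{o(1)}(\delta+b^q)$ for all $t\le s+1$, which also maintains the supposition made above.

Since $\bar r_{s+1}=1$, we have $\tilde f^{(s)}/f=e^{v_{s+1}}$. Define

$$Z=\sum_{t=0}^s(I-Q)^t\xi(y_0).$$

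Unrolling (A18) once more shows that $|R|\le n^{o(1)}b^q+n^{-c}\delta$ on $\Omega$. On $\Omega^c$, (A6) and $|Z|\le n^C$ give $|R|\le e^{CH^2}$. The contribution of $\Omega^c$ to $ER^2$ is thus negligible.

**Variance.** We have $Z=\int\Phi(z)\{\nu(dz)-dz\}$, where

$$\Phi(z)=\sum_{t=0}^s\{(I-Q)^tp^\circ(\cdot,z)\}(y_0).$$

The function $\Phi$ vanishes outside $J_0$, and $|\Phi(z)|\le n^{o(1)}(z\wedge1)$ by (A1) and (A14). Hence

$$EZ^2=\int\frac{\Phi^2}\rho-\frac1n\Big(\int\Phi\Big)^2\le n^{o(1)}\delta^2.\tag{A19}$$

Now let $x_0\ge b^{1/2}$, so that $y_0\ge b^{-1/4}$. On $J_0$, we have $\rho=\{1+o(1)\}\rho(y_0)$. By (A3), $p^\circ$ differs there by $\preceq b^{1/4}$ from the Gaussian kernel truncated at $H$. Let $G$ be the operator with this truncated kernel. It satisfies (A14) by Lemma 3, and

$$(I-Q)^t-(I-G)^t=\sum_{i<t}(I-G)^i(G-Q)(I-Q)^{t-1-i}.$$

Evaluated at $y_0$, this identity involves only points of $J_0$. Removing the truncation from $G$ has a negligible effect. Therefore

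$$\|\Phi-\varphi_s(y_0-\cdot)\|_2\le n^{o(1)}b^{1/4},$$

where $\varphi_s$ has Fourier transform $1-(1-e^{-\omega^2/2})^{s+1}$. Since $\int\varphi_s^2=\kappa_s\ge\kappa_0$, the last assertion of the lemma follows from (A19). ■

#### A.3.3 Proof of Lemma 5

**Part (a).** For $x\ge x_\epsilon$, put $\bar f(x)=f(x_\epsilon)(x_\epsilon/x)^{1+a}$. The tail condition and (A11) give $f(u)\le C\bar f(x)$ for all $u\ge(1-b^{1/4})x$. By (A1), $K_b(x,\cdot)$ gives the remaining values of $u$ probability at most $C\exp(-cxb^{-1/2})\le C\bar f(x)$.

Since $f$ is bounded and $\sup_uK_b(x,u)\le C(bx)^{-1/2}$, we obtain

$$E\hat f\le C\bar f,\qquad E\hat f^2\le C\bar f^2+C\bar f/(N\sqrt x).$$

Integrate, using $f(x_\epsilon)=n^\epsilon/(N\sqrt{x_\epsilon})$, $x_\epsilon\le\bar x$ and (A12):

$$\int_{x_\epsilon}^\infty(E\hat f+f)\preceq n^\epsilon m_n,\qquad\int_{x_\epsilon}^\infty(E\hat f^2+f^2)\le Cn^{2\epsilon}N^{-2}.$$

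For $s=O(\log n)$, Theorem 1 gives $\tilde f^{(s)}\le n^{o(1)}\Lambda^s\hat f$ on this range. The claim follows because $m_n=\Lambda^{-s_1}$ and $N=\Lambda^{s_2}$.

**Part (b).** Let $y_*$ be the coordinate of $x_*$. By (A11), for a suitable $C$ we have $\rho\asymp H^{-2}$ on

$$W=[(1-H^{-C})y_*,\,y_*].$$

This interval lies to the right of $x_\epsilon$, and $|W|\succeq y_*\ge b^{-1/2}$.

Place $\lfloor|W|/(4H)\rfloor$ disjoint blocks of length $4H$ in $W$. Call a block with center $\bar y$ *active* if it contains exactly two observations, one within $1/H$ of each of the points $\bar y\pm d_0/2$. The multinomial formula shows that a block is active with probability $\asymp H^{-6}$. So the number $S$ of active blocks has $ES\asymp|W|H^{-7}$.

Replacing one observation changes $S$ by at most two, and only if the old or new value is in $W$. The Efron–Stein inequality gives $\operatorname{Var}S\le C|W|$. Hence $S\ge ES/2$ with probability tending to one.

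Consider an active block, and label its pair $Y_1,Y_2$. Let $\sigma_t$ be their combined weight. The estimator does not depend on $\gamma$, so choose $\gamma$ to make $\sigma_0=1$. Then $\gamma b\ge n^{-C}$. Within distance one of $\bar y$, all other observations therefore contribute negligibly to every $U_t$.

Since $\varphi(0)<1/2$, we have $U_t(Y_i)\le(\sigma_t+1)/2$ for $i=1,2$. Thus $\sigma_t\ge1$ implies $\sigma_{t+1}\ge1$, and so $\sigma_t\ge1$ for all $t$. It follows that (A9) holds uniformly in $t\ge0$ and $|y-\bar y|\le1/H$. For these $y$, (A10) gives

$$\tilde f^{(s)}\ge\frac{c\{\Lambda-o(1)\}^s}{N\sqrt{x_*}},\qquad\text{whereas}\qquad f\le\frac{CH^{-2}}{N\sqrt{x_*}}.$$

Over all active blocks, these points form a set of $x$-length $\asymp SH^{-1}\sqrt{bx_*}\succeq x_*$. Therefore

$$T_j(s)\succeq\{\Lambda-o(1)\}^{js}\,x_*\,(N\sqrt{x_*})^{-j}.$$

For $j=2$, the last two factors multiply to $N^{-2}$. For $j=1$, they multiply to $\sqrt{x_*}/N\ge cm_n$, by (A12). ■

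#### A.3.4 Proof of Theorem 2

We have $f^2\delta^2\le f/(2N\sqrt x)$. The condition on $\theta$ gives $b^{2q}\le n^{-c}/N$. By Lemma 4,

$$\int_0^{x_\epsilon}f^2ER^2=o(1/N),\qquad\int_0^{b^{1/2}}f^2EZ^2\le n^{o(1)}b^{1/4}/N=o(1/N).$$

As $x_\epsilon\to\infty$, the last part of Lemma 4 and the Cauchy–Schwarz inequality yield

$$E\int_0^{x_\epsilon}(\tilde f^{(s)}-f)^2=\{1+o(1)\}\frac{\kappa_s}N\int_0^\infty\frac{f(x)}{\sqrt x}\,dx.$$

By Lemma 5, the rest of the MISE lies between $n^{-o(1)}\Lambda^{2s}N^{-2}$ and $n^{2\epsilon+o(1)}\Lambda^{2s}N^{-2}$. Letting $\epsilon$ decrease to zero sufficiently slowly proves (3). ■

### A.4 Proof of Theorem 3

Assumption 1 for any $q$ implies the case $q=1$. Lemma 4 with $q=1$ gives

$$E\int_0^{x_\epsilon}|\tilde f^{(s)}-f|^j\to0\qquad\text{whenever }s=O(\log n).\tag{A20}$$

Recall that $s_j\asymp\log n$. Part (i) follows from (A20) and Lemma 5(a), with $\epsilon$ small in terms of $\eta$. Part (ii) follows from Lemma 5(b).

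For part (iii), first let $s\le(1-\eta)s_1$. By part (i), the total mass tends to one in probability, so renormalization preserves consistency.

Now let $(1+\eta)s_1\le s=O(\log n)$. By part (ii), the total mass diverges. By (A20), the mass on any fixed interval $[0,A]$ stays bounded in probability. The renormalized estimate $g$ thus satisfies

$$\int\min(g,f)\le o_p(1)+\int_A^\infty f.$$

Since $A$ is arbitrary, $\int|g-f|=2-2\int\min(g,f)\to2$ in probability. ■

### A.5 Proof of Corollary 1

Condition on the first half of the sample. By (A6), the candidate estimates belong to $L^2$. Let $\mathcal C$ be their convex hull, and let $\phi_1,\dots,\phi_M$ be an orthonormal basis of their span, so that $M=O(\log n)$.

Let $\Pi f$ be the projection of $f$ onto the span. Let $\hat g$ be the element of the span whose $k$th coefficient is $n_2^{-1}\sum\phi_k(X_i)$. Then

$$E\|\hat g-\Pi f\|_2^2\le M\|f\|_\infty/n_2.$$

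The estimator $\check f$ is the projection of $\hat g$ onto $\mathcal C$. The functions $f$ and $\Pi f$ have the same projection onto $\mathcal C$, and this projection is nonexpansive. Hence

$$\|\check f-f\|_2\le\min_{g\in\mathcal C}\|g-f\|_2+\|\hat g-\Pi f\|_2.$$

For each fixed $\theta\in(2/(4q+1),1)$, the grid contains some $b\asymp n^{-\theta}$. By Theorem 2, that candidate has MISE $n^{-1+\theta/2+o(1)}$. Letting $\theta$ decrease to $2/(4q+1)$ proves the first assertion. The second follows because $\check f$ does not depend on $q$. ■
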